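# PAIRS OF QUADRATIC FORMS THAT ARE NONNEGATIVE ON A CONE AND ITS POLAR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given $n\times n$ real symmetric matrices $A$ and $B$, we determine exactly when there is a cone $K$ such that $A$ is positive semidefinite on $K$ and $B$ is positive semidefinite on the polar cone $K^0$. We do this for subspaces, polyhedral cones and closed convex cones, and also with "definite" in place of "semidefinite". For each positive eigenvalue $\lambda$ of $BA$, let $\sigma(\lambda)$ be the signature of $A$ on the generalized eigenspace. A polyhedral cone exists if and only if $\sigma$ vanishes identically or is positive at the largest $\lambda$ where it does not vanish. The same condition characterizes the functions $\sigma$ arising from pairs of copositive matrices of unrestricted order. We also bound the number of faces of the cone from below in terms of $\sigma$, with the best possible exponent. Special cases include the Han–Mangasarian characterization of positive definite matrices ($B=A^{-1}$) and the Perron property of copositive matrices ($B=A$).

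---

Let $A$ and $B$ be $n\times n$ real symmetric matrices, and let $K$ be a closed convex cone in $\mathbb R^n$ with polar cone $K^0:=\{y\mid y^Tx\le 0,\ \forall x\in K\}$. We say that $K$ *supports* the pair $(A,B)$ if

$$x^TAx\ge 0\quad\forall x\in K\qquad\text{and}\qquad y^TBy\ge0\quad\forall y\in K^0 .$$

It *strictly supports* the pair if both inequalities are strict for nonzero vectors.

By extending Moreau's decomposition [12], Han and Mangasarian [9, Theorem 2] showed that a nonsingular $A$ is positive definite as soon as it is positive definite on some cone that supports $(A,A^{-1})$. For indefinite $A$, therefore, no cone strictly supports $(A,A^{-1})$, although each of the two requirements is easy to meet separately. This leads us to ask which pairs $(A,B)$ have a supporting cone.

The closest earlier results known to us tie $B$ to $A$. When $B=A^{-1}$ and $K$ is a subspace, there are the inertia formulas of Han and Fujiwara [8] and Maddocks [11]. When $B=A$ and $K^0=-K$, Haynsworth and Hoffman [10] showed that a supporting cone exists exactly when the spectral radius of $A$ is an eigenvalue. The analogous question for linear maps, namely which of them leave a proper cone invariant, was answered by Birkhoff [2] and Vandergraft [14].

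Our purpose is to answer the question for all pairs. For $t\ge0$ let $p(t)$ and $q(t)$ be the numbers of positive and negative eigenvalues of

$$M(t):=\begin{pmatrix}A&tI\\ tI&B\end{pmatrix}.$$

Theorems 3, 4 and 7 give the following necessary and sufficient conditions for the existence of a cone of each kind.

| Kind of cone | Strictly supporting | Supporting |
|---|---|---|
| subspace | $p(t)\ge n$ for all $t$ | $q(t)\le n$ for all $t$ |
| polyhedral | $p(s)<n\Rightarrow p(t)>n$ for some $t>s$ | $q(s)>n\Rightarrow p(t)>n$ for some $t>s$ |
| closed convex | $p(s)<n\Rightarrow p(t)>n$ for some $t>s$ | $q(s)>n\Rightarrow q(t)<n$ for some $t>s$ |

Theorem 8 bounds the number of faces of a supporting polyhedral cone, and Theorem 9 treats the nonnegative orthant.

We first fix some terminology. For $\lambda>0$ let $\sigma(\lambda)$ be the signature (positive minus negative squares) of the form $x^TAx$ on $\ker(BA-\lambda I)^n$. We call $\sigma$ the *signature function* of the pair. Passing to $(-A,-B)$ changes the sign of $\sigma$ and interchanges $p$ and $q$.

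For nonsingular $P$, the pair $(P^TAP,\,P^{-1}BP^{-T})$ is called *equivalent* to $(A,B)$. This change replaces $BA$ by a similar matrix, $M(t)$ by a congruent one, and a (strictly) supporting cone $K$ by $P^{-1}K$. It preserves $p$, $q$ and $\sigma$. These three functions add under direct sums of pairs, and a product of (strictly) supporting cones (strictly) supports the direct sum. Direct sum decompositions are understood up to equivalence.

For $t>0$ the map $x\mapsto(x,-Ax/t)$ is an isomorphism from $\ker(BA-t^2I)$ onto $\ker M(t)$. We call $t>0$ *regular* if these kernels are trivial. The functions $p$ and $q$ are lower semicontinuous, are constant on intervals where $M(t)$ is nonsingular, and equal $n$ for large $t$.

The first lemma belongs to the classical theory of the sign characteristic [7]. We include the short proof.

**Lemma 1** (a) *Every $BA$-invariant subspace on which $A$ is nondegenerate carries a direct summand of $(A,B)$. This applies to the real generalized eigenspace of a nonzero real eigenvalue, or of a conjugate pair of nonreal eigenvalues. The summand of a positive eigenvalue splits further into summands on each of which $BA$ is a single Jordan block.*

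(b) *For regular $t$,*

$$p(t)-n=n-q(t)=\sum_{\lambda>t^2}\sigma(\lambda).\tag{1}$$

**Proof** (a) Choose a basis adapted to the subspace and its $A$-orthogonal complement. Then $A=\operatorname{diag}(A_1,A_2)$ with $A_1$ nonsingular. Invariance means that $B_{21}A_1=0$, so $B$ is block diagonal too.

Since $ABA$ is symmetric, generalized eigenspaces of distinct eigenvalues of $BA$ are orthogonal for the bilinear form $x^TAx'$. Let $E$ be one of the generalized eigenspaces named in the statement. A vector of $E$ that is $A$-orthogonal to $E$ then lies in $\ker A\subseteq\ker BA$, and so is zero.

Now suppose that $\lambda>0$ is the only eigenvalue, and let $N:=BA-\lambda I$ satisfy $N^m=0\ne N^{m-1}$. The matrix $AN^{m-1}$ is symmetric and nonzero, so $x^TAN^{m-1}x\neq0$ for some $x$. The Gram matrix $(x^TAN^{i+j}x)$ of $x,Nx,\dots,N^{m-1}x$ is then nonsingular. Split off the span of these vectors and repeat.

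(b) A summand without positive eigenvalues contributes nothing to (1). We may therefore assume that $BA=\lambda I+N$ with $\lambda>0$ and $N$ nilpotent. For $t>\sqrt\lambda$ we have $p(t)=n$, and for $t<\sqrt\lambda$ we have $p(t)=p(0)$. The symmetric matrices

$$(1-\tau)\lambda A^{-1}+\tau B=(\lambda I+\tau N)A^{-1},\qquad 0\le\tau\le1,$$

are nonsingular. Hence $B$ has the inertia of $A$, and $p(0)-n=\sigma(\lambda)$. $\square$

The second lemma is the source of the obstructions to supporting cones.

**Lemma 2** *If $K$ supports $(A,B)$ and $L$ strictly supports $(-A,-B)$, then $K$ and $L$ are subspaces.*

**Proof** The hypotheses give $K\cap L=\{0\}$ and $(K-L)^0=K^0\cap(-L^0)=\{0\}$. The convex cone $K-L$ is thus dense, and so equals $\mathbb R^n$. For $x\in K$ write $-x=k-l$ with $k\in K$ and $l\in L$. Then $l=k+x\in K\cap L$, so $l=0$ and $-x\in K$. The same argument applies to $L$. $\square$

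We can now settle the strict case.

**Theorem 3** (a) *Some subspace strictly supports $(A,B)$ if and only if*

$$p(t)\ge n\quad\text{for all }t\ge0.\tag{S}$$

(b) *Some closed convex cone other than a subspace strictly supports $(A,B)$ if and only if*

$$\text{there is an }s\ge0\text{ with }p(s)>n\text{ and }p(t)\ge n\text{ for all }t\ge s.\tag{C}$$

*In that case the cone can be chosen polyhedral.*

**Proof** (Sufficiency) Call a pair *generic* if $BA$ has $n$ distinct nonzero eigenvalues. Generic pairs form the complement of a proper algebraic set, so they are dense. Conditions (S) and (C) each survive small perturbations of the pair, because the $n$th largest eigenvalue of $M(t)$ is continuous and tends to $+\infty$ with $t$. Subtracting small positive definite matrices from $A$ and $B$, we may assume that the pair is generic. By Lemma 1 it is a direct sum of pairs of three kinds.

(i) Pairs $(a,b)$ of order one with $ab<0$. These are strictly supported by $\mathbb R$ or by $\{0\}$.

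(ii) Pairs of order two for which $BA$ has nonreal eigenvalues. Here $A$ is indefinite, so we may take

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}b_1&b\\b&b_2\end{pmatrix},\qquad b_1b_2<0 .$$

The first form equals $2\tau$ at $(1,\tau)$, and the second equals $b_1\tau^2-2b\tau+b_2$ at $(\tau,-1)$. Both are positive either for large $\tau$ or for small $\tau>0$. Thus a line strictly supports the pair.

(iii) Pairs $(1,\alpha_i^2)$ and $(-1,-\beta_j^2)$ of order one, where $\alpha_1>\dots>\alpha_k>0$ and $\beta_1>\dots>\beta_m>0$ are all distinct.

For the first two kinds $M(t)$ is always nonsingular. Hence

$$p(t)-n=\#\{i\mid\alpha_i>t\}-\#\{j\mid\beta_j\ge t\}\qquad(t\ge0).$$

Suppose that (S) holds. Taking $t=\beta_j$ shows that $k\ge j$ and $\alpha_j>\beta_j$. The sum $(1,\alpha_j^2)\oplus(-1,-\beta_j^2)$ is strictly supported by the line through $(1,\tau)$ whenever $\beta_j/\alpha_j<\tau<1$. Each remaining $(1,\alpha_i^2)$ is strictly supported by $\mathbb R$. The product of all these subspaces is the required subspace.

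Suppose that (C) holds. Then $k\ge1$ and $\alpha_1>s$. Every $\beta_j$ is smaller than $\alpha_1$, since otherwise $\beta_1>s$ and $p(\beta_1)=n-1$. Choose $\theta\in(0,1)$ with $\beta_j<\theta\alpha_1$ for all $j$. Let $Q$ be a polytope in the open unit ball of $\mathbb R^m$ that contains the concentric ball of radius $\theta$, and put

$$K_Q:=\{(\xi,\xi z)\mid\xi\ge0,\ z\in Q\}.\tag{2}$$

If $m=0$ this is a half-line. Every $(\eta,w)\in K_Q^0$ satisfies $-\eta\ge\theta\|w\|$. Therefore $K_Q$ strictly supports

$$\big(\operatorname{diag}(1,-1,\dots,-1),\ \operatorname{diag}(\alpha_1^2,-\beta_1^2,\dots,-\beta_m^2)\big).$$

All other summands are strictly supported by subspaces. The product cone is polyhedral and is not a subspace.

(Necessity) If a subspace $V$ strictly supports the pair, then $M(t)$ is positive definite on the $n$-dimensional space $V\times V^\perp$. This gives (S).

For (b) we first prove the following.

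$(*)$ *If $(A,B)$ violates* (C), *then for every $\varepsilon>0$ some closed convex cone strictly supports $(\varepsilon I-A,\varepsilon I-B)$.*

The block matrix of the latter pair is congruent to $\varepsilon I-M(t)$, so it has $\tilde p(t)\ge2n-p(t)$ positive eigenvalues. If $p\le n$ everywhere, then $\tilde p$ satisfies (S). Otherwise, since (C) fails, the compact set $\{t\mid p(t)<n\}$ is nonempty. Let $s$ be its largest element. The failure of (C) forces $p(t)=n$ for all $t>s$, so $\tilde p$ satisfies (C) with this $s$. In either case $(*)$ follows from the sufficiency part.

Now let $K$ strictly support $(A,B)$. Then $K$ supports $(A-\varepsilon I,B-\varepsilon I)$ for some $\varepsilon>0$. If (C) fails, $(*)$ and Lemma 2 show that $K$ is a subspace. $\square$

By considering the largest $s$ with $p(s)<n$, one sees that "(S) or (C)" is the condition listed in the table for strictly supporting cones. The semidefinite case takes the form of a theorem of the alternative.

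**Theorem 4** (a) *Some subspace supports $(A,B)$ if and only if $q(t)\le n$ for all $t\ge0$, or equivalently $\sum_{\lambda>\tau}\sigma(\lambda)\ge0$ for all $\tau>0$.*

(b) *Either some closed convex cone supports $(A,B)$, or some closed convex cone other than a subspace strictly supports $(-A,-B)$, but not both. The first case occurs if and only if for every $s\ge0$ with $q(s)>n$ there is a $t>s$ with $q(t)<n$.*

**Proof** The two conditions in (a) are equivalent by (1) and lower semicontinuity. They are necessary because $M(t)$ is positive semidefinite on $V\times V^\perp$ for a supporting subspace $V$. The two cases in (b) exclude each other by Lemma 2. The last condition in (b) says that $(-A,-B)$ violates (C), which by Theorem 3 means that the second case does not occur.

It remains to construct the supporting cones. Under the condition in (a) or in (b), the pair $(A+I/k,B+I/k)$ is strictly supported by a cone $K_k$ for each $k\ge1$. In (a) this follows from Theorem 3(a), and $K_k$ is a subspace. In (b) it follows from $(*)$ applied to $(-A,-B)$.

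After passing to a subsequence, $K_k$ converges in the Painlevé–Kuratowski sense to a set $K$ [13, Theorem 4.18]. This set is a closed convex cone, it is a subspace in case (a), and $A$ is positive semidefinite on it. Given $y\in K^0$, take the Moreau decomposition $y=x_k+y_k$ with $x_k\in K_k$, $y_k\in K_k^0$ and $x_k^Ty_k=0$. The $x_k$ are bounded, and each cluster point $x$ lies in $K$ and satisfies $\|x\|^2=x^Ty\le0$. Hence $y_k\to y$, and so $y^TBy\ge0$. $\square$

A first consequence is a result of Perron type.

**Corollary 5** *Suppose that $BA$ has positive eigenvalues, and let $U$ be the eigenspace of the largest one, $\rho$.*

(a) *If $u^TAu>0$ for some $u\in U$, then some closed convex cone supports $(A,B)$.*

(b) *If $A$ is negative definite on $U$, then none does.*

(c) *If $A$ is positive definite on some cone that supports $(A,B)$, then $A$ is positive semidefinite on $U$.*

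**Proof** (a) Splitting off the summand $(1,\rho)$ carried by $u$ gives $q(\sqrt\rho)<n$. Since $q(t)=n$ for $t>\sqrt\rho$, Theorem 4(b) applies.

(b) Split off the summand $(-I,-\rho I)$ carried by $U$. The other summand has no eigenvalue in $[\rho,\infty)$. Thus $q>n$ just to the left of $\sqrt\rho$ and $q=n$ on $[\sqrt\rho,\infty)$, so the condition of Theorem 4(b) fails.

(c) Otherwise the pair has a summand $(-1,-\rho)$. Replace it by $(-1-\varepsilon,-\rho)$. For small $\varepsilon>0$ the same cone supports the new pair, which contradicts (b). $\square$

For $B=A^{-1}$ we have $U=\mathbb R^n$, and (c) is the theorem of Han and Mangasarian. For $B=A$, part (b) gives the Perron property of Haynsworth and Hoffman.

The limit in the proof of Theorem 4 can destroy polyhedrality. Polyhedral cones do obey a stronger condition, because they allow summands to be cancelled.

**Lemma 6** *Let a polyhedral cone $K$ support $(A_1,B_1)\oplus(A_2,B_2)$, and let a subspace $W$ support $(-A_2,-B_2)$. Then $(A_1,B_1)$ is supported by a polyhedral cone with no more faces than $K$.*

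**Proof** Let $n_1$ be the order of $A_1$, and put

$$K_1:=\{x\mid(x,w)\in K\text{ for some }w\in W\}.$$

This is a linear image of a linear section of $K$, and neither operation increases the number of faces. For $x$ and $w$ as in the definition, $x^TA_1x\ge-w^TA_2w\ge0$. If $y\in K_1^0$, then

$$(y,0)\in\big(K\cap(\mathbb R^{n_1}\times W)\big)^0=K^0+(\{0\}\times W^\perp),$$

where no closure is needed because $K^0$ is polyhedral. So $(y,v)\in K^0$ for some $v\in W^\perp$, and $y^TB_1y\ge-v^TB_2v\ge0$. $\square$

**Theorem 7** *Some polyhedral cone supports $(A,B)$ if and only if*

$$\sigma\equiv0,\quad\text{or}\quad\sigma(\lambda_0)>0\text{ for the largest }\lambda_0\text{ with }\sigma(\lambda_0)\ne0.\tag{P}$$

**Proof** (Sufficiency) If $\sigma\equiv0$, apply Theorem 4(a). Otherwise put $r:=\sqrt{\lambda_0}$. By Lemma 1, split the pair into single Jordan summands with eigenvalues in $[\lambda_0,\infty)$ and a summand $R$ with no eigenvalue in that interval. Some Jordan summand $J$ with eigenvalue $\lambda_0$ has positive signature. Let $m$ be its order and $p_J$ its function $p$.

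The block matrix of $J$ has nullity one at $r$, so $p_J(t)\in\{p_J(r),p_J(r)+1\}$ for $t$ near $r$. By (1), $p_J>m$ to the left of $r$ and $p_J=m$ to the right. Hence $p_J(r)=m$, and $J$ has signature $1$. It follows that $(A_1,B_1):=J\oplus R$ satisfies (C), with $s$ slightly below $r$.

Let $(A_2,B_2)$ be the sum of the remaining summands. Its signature function equals $\sigma(\lambda_0)-1\ge0$ at $\lambda_0$ and vanishes elsewhere. By Theorems 3(b) and 4(a) we have a decomposition

$$(A,B)=(A_1,B_1)\oplus(A_2,B_2)\tag{3}$$

in which the first summand is strictly supported by a polyhedral cone other than a subspace, and the second is supported by a subspace. The product of the two cones supports $(A,B)$.

(Necessity) If (P) fails, then $(-A,-B)$ has a decomposition $(-A_1,-B_1)\oplus(-A_2,-B_2)$ with the properties stated after (3). If a polyhedral cone supported $(A,B)$, Lemma 6 would give a cone supporting $(A_1,B_1)$. This contradicts Lemma 2. $\square$

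Since the sets $\{p>n\}$ and $\{q>n\}$ are open in $[0,\infty)$, formula (1) shows that (P) is equivalent to the condition in the table.

The signature function also limits how simple a supporting cone can be. For $t>0$ such that $t^2$ exceeds every positive eigenvalue of $BA$, define

$$h(t):=\prod_{\lambda>0}\left(\frac{t-\sqrt\lambda}{t+\sqrt\lambda}\right)^{\sigma(\lambda)}.$$

The next proof integrates a reflection inequality of the kind underlying the Perron property in [10].

**Theorem 8** *If a polyhedral cone with $F$ nonempty faces supports $(A,B)$, then $h(t)\le F^2$ for all such $t$. The exponent $2$ cannot be lowered, even for $n=3$ and at the cost of a constant factor.*

**Proof** (Reduction) By (1),

$$\log h(t)=-\int_0^t\big(p(s)-n\big)\frac{2t}{t^2-s^2}\,ds .$$

Choose $t_0\in(0,t)$ such that every $s\ge t_0$ is regular. The eigenvalues of $M(s)$ are bounded away from zero on $[t_0,\infty)$. For all nearby pairs, therefore, these $s$ remain regular and have $p(s)=n$. At each regular $s<t_0$ the value $p(s)$ is also locally constant as a function of the pair. By dominated convergence, $h(t)$ depends continuously on the pair.

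Adding small positive definite matrices to $A$ and $B$, we may thus assume that the pair is generic. The summands of kinds (i) and (ii) in the proof of Theorem 3 have zero signature function, so Theorem 4(a) and Lemma 6 allow us to cancel them. If nothing remains, then $h(t)=1$. Otherwise what remains is equivalent to $(S,S)$, where

$$S=\operatorname{diag}(\alpha_1,\dots,\alpha_k,-\beta_1,\dots,-\beta_m),\qquad h(t)=\frac{\det(tI-S)}{\det(tI+S)} .$$

The matrices $tI\pm S$ are positive definite, and $(S,S)$ is supported by a polyhedral cone $K$ with at most $F$ nonempty faces.

(Inequality) Write any vector as $z=x+y$ with $x\in K$, $y\in K^0$ and $x^Ty=0$, and put $w:=x-y$. Then $\|w\|=\|z\|$ and

$$z^TSz+w^TSw=2x^TSx+2y^TSy\ge0 .$$

Hence $z^T(tI+S)z\ge w^T(tI-S)w$.

Let $G$ be the face of $K$ whose relative interior contains $x$. Then $y$ is orthogonal to $G$, so $w=R_Gz$, where $R_G$ is the orthogonal reflection in the span of $G$. Summing over all nonempty faces, we get for every $z$

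$$e^{-z^T(tI+S)z}\le\sum_G e^{-(R_Gz)^T(tI-S)(R_Gz)} .$$

Integration over $z$ gives $\det(tI+S)^{-1/2}\le F\det(tI-S)^{-1/2}$, as required.

(Sharpness) For an integer $\ell\ge5$ let $\gamma:=\cos(2\pi/\ell)$ and

$$A=\operatorname{diag}(1,-1,-1),\qquad B=\operatorname{diag}(1,-\gamma^2,-\gamma^2).\tag{4}$$

A centered regular $\ell$-gon $Q$ with circumradius slightly below $1$ has inradius greater than $\gamma$. So the cone $K_Q$ of (2) strictly supports (4), and it has $F=2\ell+2$ faces. Here $\sigma(1)=1$ and $\sigma(\gamma^2)=-2$. Since $1-\gamma\le2\pi^2/\ell^2$,

$$h(2-\gamma)=\frac1{(1-\gamma)(3-\gamma)}\ge\frac{\ell^2}{6\pi^2}.\tag{5}$$

This is at least a fixed positive multiple of $F^2$. $\square$

The nonnegative orthant supports $(A,B)$ exactly when both matrices are copositive. If the order is left free, this one cone already produces every signature function allowed by Theorem 7.

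**Theorem 9** (a) *A finitely supported function $\sigma:(0,\infty)\to\mathbb Z$ is the signature function of a pair of copositive matrices of some order if and only if it satisfies* (P).

(b) *Every pair of copositive matrices of order $n$ satisfies $h(t)\le4^n$ wherever $h$ is defined. For each even $n\ge6$ there is such a pair with $h(t)\ge2^n/(6\pi^2)$ for some $t$.*

**Proof** The necessity of (P) and the upper bound follow from Theorems 7 and 8, since the orthant has $2^n$ faces. For the examples we use a penalty argument of Finsler–Debreu type [3].

(Lifting) Let $K$ strictly support a pair $(A,B)$ of order $d$. Suppose that $K=\Pi(\mathbb R^N_+\cap W)$, where $W$ is a subspace of $\mathbb R^N$ and $\Pi:W\to\mathbb R^d$ is a linear surjection that vanishes at no nonzero point of $\mathbb R^N_+\cap W$. We claim that some copositive pair of order $N$ has the same signature function, and the same positive eigenvalues of the product, as $(A,B)$.

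Choose linear coordinates $(x,z,v)$ on $\mathbb R^N$ in which $W=\{v=0\}$ and $\Pi(x,z,0)=x$. Let $L$ be the orthant written in these coordinates, and put

$$\tilde A:=\operatorname{diag}(A,0,cI),\qquad\tilde B:=\operatorname{diag}(B,cI,0).$$

A nonzero point of $L$ with $v=0$ has $0\ne x\in K$, and hence $x^TAx>0$. By compactness, $\tilde A$ is positive definite on $L$ for large $c$.

Next let $D:=\{(x,z)\mid(x,z,0)\in L\}$. We have $(y,0)\in D^0$ only if $y\in K^0$. By compactness again, $\operatorname{diag}(B,cI)$ is positive definite on $D^0$ for large $c$. Since $(y,w,u)\in L^0$ implies $(y,w)\in D^0$, the cone $L$ supports $(\tilde A,\tilde B)$. This pair is therefore equivalent to a copositive pair. The claim follows because $\tilde B\tilde A=\operatorname{diag}(BA,0,0)$.

(Examples) In (a), the zero function comes from $A=B=0$. For any other $\sigma$ satisfying (P), form the direct sum over $\lambda$ of $|\sigma(\lambda)|$ copies of $(1,\lambda)$ or $(-1,-\lambda)$, according to the sign of $\sigma(\lambda)$. One copy of $(1,\lambda_0)$ together with all the negative summands is strictly supported by a cone (2). Each other summand is strictly supported by a half-line. The product cone is pointed and polyhedral, so it equals $\{x\mid Hx\ge0\}$ for an injective matrix $H$. Apply the lifting with $W$ the range of $H$ and $\Pi(Hx):=x$.

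In (b), let $n=2k$. The regular $2^k$-gon is a linear image of a polytope with at most $2k$ facets [5, proof of Theorem 2], by a construction that originates with Ben-Tal and Nemirovski [1]. The cone over this polytope is linearly isomorphic to a section of $\mathbb R^{2k}_+$, with facet inequalities repeated if necessary. Its map onto the cone over the polygon preserves the homogenizing coordinate, and so vanishes only at the origin. Lift the pair (4) with $\ell=2^k$ and use (5). $\square$

Returning to $B=A^{-1}$, we can say exactly what remains of the Han–Mangasarian theorem when its definiteness hypothesis is weakened to semidefiniteness. Here $BA=I$ and $\sigma(1)$ is the signature of $A$, so Corollary 5 and Theorem 7 give the following.

**Corollary 10** *Let $A$ be a nonsingular symmetric $n\times n$ matrix with $\nu$ negative eigenvalues. The pair $(A,A^{-1})$ is supported by some closed convex cone if and only if $\nu\le n-1$, and by some polyhedral cone if and only if $\nu\le n/2$. In particular, $\nu\le n/2$ whenever $A$ and $A^{-1}$ are both copositive.*

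Direct sums of copies of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ attain the last bound.

For $B=A$ and $r>0$, the number $\sigma(r^2)$ is the multiplicity of $r$ minus that of $-r$ as eigenvalues of $A$. Thus $\operatorname{tr}A^k=\sum_{r>0}\sigma(r^2)r^k$ for odd $k$, and Theorem 7 refines the Perron property as follows.

**Corollary 11** *A symmetric matrix $A$ is positive semidefinite on some polyhedral cone and on its polar if and only if $\operatorname{tr}A^k\ge0$ for all sufficiently large $k$. In particular, every copositive matrix has this trace property.*

We have not determined which pairs of a fixed order $n$ are equivalent to copositive pairs of that same order. Further inequalities enter there. For forms with one positive square, the problem includes that of fitting a simplex between two spheres, which is governed by the inequalities of Euler and Grace [6] and their extension by Drozdov [4]. The trace inequality behind that extension [4, Lemma 2.8] reads $\sum\sigma(\lambda)\sqrt\lambda\ge0$ in our notation. Theorem 9(a) shows that it does not hold for copositive pairs in general.
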